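# DYNEX: A Near-Optimal Dynamic Index for Exact Density-Based Clustering with Arbitrary Distances

Claude

*Autonomous unpublished manuscript*

An index for density-based clustering lets users try many settings of $(\varepsilon, MinPts)$ without clustering from scratch. The FINEX index returns exact results for any symmetric distance function, but its dataset cannot change. Known ways to support insertions and deletions have at least one of the following drawbacks: (a) *Slow* updates, quadratic in the worst case. (b) *Large* memory, polynomially above linear. (c) *Approximate* results. (d) *Geometric* assumptions.

We present DYNEX, a deterministic index that has none of them. For $n$ objects and a bound $k$, it uses $\tilde O(nk)$ space and processes every insertion or deletion in $\tilde O(n)$ *worst-case* time. It returns the *exact* clustering for any $\varepsilon$ and any $MinPts\le k$ in $\tilde O(n\cdot MinPts)$ time, without evaluating a distance. Unconditional lower bounds show that the update time and the space are optimal up to polylogarithmic factors. The case $k=1$ is already new: the exact minimum spanning tree under a black-box distance can be maintained in $\tilde O(n)$ space and $\tilde O(n)$ update time, where known techniques give $\tilde O(n^{3/2})$ for both.

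CCS Concepts: • **Information systems → Clustering**; • **Theory of computation → Dynamic graph algorithms**.

Additional Key Words and Phrases: density-based clustering, dynamic index, DBSCAN, minimum spanning tree

## 1 INTRODUCTION

DBSCAN [13] asks very little of its input. Given any symmetric distance function, it declares an object a *core* if at least $MinPts$ objects lie within distance $\varepsilon$, and it forms clusters by connecting nearby cores. It therefore applies to sets, strings and process logs as well as to vectors. Good parameters are found by trial, so Thiel et al. [25] developed FINEX, a linear-space index that reports exact clusterings while one of the two parameters varies.

***FINEX' Limitation.*** FINEX is static. Any change to the dataset requires a rebuild with up to $\Theta(n^2)$ distance evaluations, and Thiel et al. leave efficient updates as future work. The main difficulty is deletion. A small index has forgotten almost all distances, and without geometry nothing indicates which forgotten pair should replace a lost connection. Moreover, one object can be the nearest neighbor of all others, so its deletion can change every core distance.

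***State of the Art.*** For arbitrary distances, Eppstein [10] maintains the *closest pair* in $O(n)$ space and $O(n\log^2 n)$ amortized update time. The closest pair is only the first merge of the cluster hierarchy. Even for $MinPts=1$, the entire hierarchy amounts to a minimum spanning tree (MST). For the MST, known techniques give space $S$ and update time $\tilde O(n^3/S)$ (cf. Section 3.2).

***DYNEX.*** Our **dyn**amic index for **ex**act clustering removes this trade-off. It stores a sparse set of pairs that justifies the omission of other pairs by overlapping random walks. An entropy argument shows that few pairs must be stored. A second entropy argument shows that no object matters to many walks, so a deletion forces us to reconsider only polylogarithmically many objects. The walks are never sampled, and the index is deterministic.

***Contributions.*** Throughout, $\tilde O$ hides factors polylogarithmic in $n$ and independent of $k$.

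1. *Fast Updates in Small Space:* DYNEX uses $O(n(k+\log^2 n)\log^2 n)$ words and $\tilde O(n)$ worst-case time per update (Theorem 5.8).
2. *Exactness for Both Parameters:* A query chooses $\varepsilon$ and $MinPts\le k$ together. No generating distance is fixed in advance.
3. *Dynamic Hierarchies:* For polylogarithmic $k$, the MST, the $k$-nearest-neighbor graph and the HDBSCAN\* spanning tree are maintained explicitly in $\tilde O(n)$ space and update time. Clustering queries then take $O(n)$ time (Corollary 5.9).
4. *Optimality:* Operations require $\Omega(n)$ distance evaluations, and $\tilde O(n)$ evaluations are possible only with $\tilde\Omega(nk)$ space. For $MinPts=\lceil\log n\rceil$, no linear-space index beats rebuilding by more than a factor $O(\log^2 n)$ (Section 6).

Our results are asymptotic. The logarithmic factor in the update time has a large exponent (about 20), and we report no experiments.

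***Paper Outline.*** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 identifies the pairs that an exact index needs. Section 5 develops DYNEX, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

We know of no earlier structure that maintains even the exact single-linkage hierarchy for arbitrary distances with near-linear space and near-linear update time.

***Static Indexes.*** OPTICS [4], HDBSCAN\* [6] and FINEX [25] represent one-parameter families of clusterings in linear space. CORE-SG [22] shows that the $k$-nearest-neighbor graph and one spanning tree determine the hierarchies for all smaller values of $MinPts$. Section 4 recasts this observation in a form that suits updates.

***Dynamic Clustering.*** Incremental versions of DBSCAN [12], OPTICS [2] and HDBSCAN\* [1] repair the region affected by an update. In the worst case, this region is the entire dataset. Gan and Tao [15] obtain fast updates in the plane and, with approximation, in fixed dimension. FISHDBC [8] handles arbitrary distances but is approximate, as is the hashing-based method of Shin et al. [24].

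***Dynamic Spanning Trees.*** Graph algorithms achieve polylogarithmic time per edge update, amortized [16] and, with randomization, in the worst case [20]. They store the graph, which here has $\Theta(n^2)$ edges. Randomized sketches [3] maintain connectivity in $\tilde O(n)$ space, but each sketch serves a single threshold $\varepsilon$.

***Reliable Subgraphs.*** Our guarantee under deletions is modeled on reliable spanners [5], in which failures damage a proportional number of further vertices. Filtser and Le [14] show that subgraphs of near-linear size cannot, in general, preserve all connectivity among the undamaged vertices. We need less: only single pairs with two undamaged endpoints must have replacement paths.

***Borrowed Techniques.*** Averaging distributions along edges comes from the cut-matching game [18], and its analysis by entropy from Khandekar et al. [17]. Setting aside objects of high in-degree appears in Chan's closest-pair structure [7]. We also use nearest-neighbor chains [21], the strategy of always serving the highest score [9, 19], and background rebuilding [23].

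## 3 PRELIMINARIES

### 3.1 Density-Based Clustering

Let $D$ be a dataset and $d$ a symmetric, nonnegative distance function with $d(x,x)=0$. Write $N_\varepsilon(x)=\{y\in D: d(x,y)\le\varepsilon\}$. An object $x$ is a *core* if $|N_\varepsilon(x)|\ge MinPts$.

*Definition 3.1 (Exact Clustering [13, 25]).* Join two cores if their distance is at most $\varepsilon$. An *exact clustering* has one cluster for each connected component of cores. Each non-core within distance $\varepsilon$ of some core is put in the cluster of one such core. All other objects are *noise*.

***Model.*** As in [10], an object handle or a distance takes one word, and evaluating $d$ or comparing two distances takes unit time. All other arithmetic is on $O(\log n)$-bit integers. The dataset never has more than $n$ objects, where $n$ is known and sufficiently large. A deleted object is flagged at once, but the index may keep it and evaluate its distances for $n$ further updates. We write $\log$ for the binary logarithm.

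We write $xy$ for an unordered pair of distinct objects. Pairs are totally ordered by distance, with ties broken by the addresses of the objects. If $e\prec f$ in this order, then $e$ is *lighter* than $f$. The symbol $\infty$ is heavier than every pair. The MST is taken with respect to $\prec$ and is unique.

### 3.2 State-of-the-Art Update Techniques

The best trade-off we know for the MST follows from sparsification [11]. Split $D$ into groups of size $b$, store an MST for each union of two groups, and merge these trees along a quadtree. An update recomputes $O(n/b)$ of the bottom trees, each in $O(b^2)$ time. Table 1 compares the bounds.

Table 1. Maintaining the exact MST under an arbitrary distance function.

| Method | Space | Update time |
|---|---|---|
| Rebuilding | $O(n)$ | $O(n^2)$ |
| Sparsification, $1\le b\le n$ | $O(n^2/b)$ | $\tilde O(nb)$ |
| DYNEX, $k=1$ | $O(n\log^4 n)$ | $\tilde O(n)$ |

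### 3.3 Limitations

Caching additional neighbors does not escape this trade-off.

*Example 3.2.* Let $D=\{1,\dots,n\}$ and $d(i,j)=1+\min\{i,j\}/n$ for $i\ne j$. This is a metric, and its MST is a star around the smallest object. If we delete $1,2,3,\dots$ in order, each deletion replaces the entire tree. If every object caches its $b$ nearest neighbors, all caches run empty together. Refilling them by scanning costs $\Theta(n^2/b)$ per deletion.

## 4 FORMALIZATION OF ESSENTIAL PAIRS

Fix an integer $k$ with $1\le k\le n$.

*Definition 4.1 (Redundant and Essential Pairs).* A pair $xy$ is *redundant in* a set $W$ if there is a path from $x$ to $y$ through objects of $W$ such that

1. every pair on the path is lighter than $xy$, and
2. every object $z$ on the path, including $x$ and $y$, has at least $k$ objects $w\in W$ with $zw\prec xy$.

All other pairs of $W$ are *essential in* $W$.

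A pair that is redundant in $W$ is redundant in every superset of $W$. Hence, we may discard a pair after inspecting only part of the dataset.

**Theorem 4.2 (Essential Pairs Suffice).** *Let $G$ be a set of pairs of $D$, stored with their distances, that contains every pair essential in $D$.*

(a) *$G$ contains the MST of $D$ and the $k$ lightest pairs at each object (all of them, if there are fewer).*

(b) *For any $\varepsilon$ and $MinPts\le k$, an exact clustering can be computed from $G$ alone in $O(|D|+|G|)$ time.*

**Proposition 4.3 (Static Construction).** *For a set $W$ of $N$ objects, a set of at most $(k+1)N$ pairs that contains all pairs essential in $W$ can be computed in $O(N^2)$ time and $O(kN)$ space.*

It remains to maintain a small superset of the essential pairs.

## 5 CLUSTERING WITH DYNEX

The building block of DYNEX is a *tile*. A tile is built on a set $W$ of $N\le n$ objects and supports only deletions. It is responsible for the pairs inside a shrinking set $U\subseteq W$ of *guarded* objects. A hierarchy of smaller tiles takes care of all other pairs. We use the following parameters, all polylogarithmic in $n$:

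$$R=\lceil\log n\rceil,\qquad \gamma=4R^2,\qquad \Delta=\lceil 1152\,\gamma\ln^2(2n)\rceil,$$

$$\Lambda=(1+4\gamma)(\Delta+1)(1+\Delta\ln n)+1,\qquad q=\lceil5\Lambda\ln n\rceil .$$

### 5.1 Constructing a Tile

A tile stores two kinds of pairs, together with their distances. *Support pairs* provide condition (2) of Definition 4.1, and *links* provide condition (1).

***Supports.*** We visit the objects of $W$ in any order. An object is *full* once it has been chosen $4\gamma k$ times. The visited object $x$ chooses as its *supports* the $2k$ non-full objects $y\ne x$ with the lightest pairs $xy$. These pairs are stored, and the heaviest becomes the *floor* $x.L$. If fewer than $2k$ objects are available, $x$ chooses all of them and sets $x.L=\infty$. After this phase, $U$ is the set of non-full objects.

***Links.*** Next, we select a sequence of links $e_1,e_2,\dots,e_m$. A pair $xy$ is *open* if $x,y\in U$ and $xy$ is heavier than both $x.L$ and $y.L$. Only open pairs become links, and a link becomes the new floor of both endpoints.

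*Definition 5.1 (Backward Walk).* The *walk from $(x,t)$* starts at $X_t=x$. For $s=t,\dots,1$, if $X_s$ is an endpoint of $e_s$, then $X_{s-1}$ is a uniformly random endpoint of $e_s$. Otherwise $X_{s-1}=X_s$. We write $\mu_x^t$ for the distribution of $X_0$, and we omit $t$ when it is the current number of links.

Thus $\mu_x^0$ is concentrated on $x$, and adding a link $xy$ replaces both $\mu_x$ and $\mu_y$ by their average. We say that $x$ and $y$ *overlap* if

$$\sum_{w\in W}\min\{\mu_x(w),\mu_y(w)\}\ge \tfrac12 .$$

A pair is *witnessed* if, at some moment of the construction, it is open and its endpoints overlap. Witnessed pairs need not be stored.

To measure progress, let $p_x=(\mu_x+u)/2$, where $u$ is the uniform distribution on $W$. Let $\Phi=\sum_x H(p_x)$, where $H$ is the entropy in nats. Storing all distributions would take quadratic space, so we work from the list of links.

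**Lemma 5.2 (Scan).** *Suppose $t$ links have been selected. Given $x$, we can label all $z\in W\setminus\{x\}$ as close or far, in $\tilde O(N+t)$ time and $O(N+t)$ space, such that:*

(a) *if $z$ is close, then $x$ and $z$ overlap;*

(b) *if $z$ is far, then averaging $\mu_x$ and $\mu_z$ increases $\Phi$ by at least $1/(288\ln(2N))$.*

*The scan uses one stored number per object. These numbers are updated within the same bounds when a link is added.*

***Algorithm.*** We cannot afford to store all pairs in sorted order. However, the order of the links matters only at each individual object. Algorithm 1 therefore follows a chain of ever lighter far pairs until it reaches a locally lightest one.

---

**Algorithm 1:** SelectLinks

```
 1  while some object in U has a finite floor do
 2      if the stack is empty then push such an object
 3      x ← top of the stack
 4      if x has an object y directly below it then bound ← xy
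 5      else bound ← ∞
 6      scan from x (Lemma 5.2)
 7      Z ← far objects z, not on the stack, with xz open and xz ≺ bound
 8      if Z ≠ ∅ then
 9          push the z ∈ Z with the lightest pair xz
10      else if bound ≠ ∞ then
11          append the link xy;  x.L ← xy;  y.L ← xy;  pop x and y
12          remove from U each of x, y that now has Δ links
13      else
14          x.L ← ∞;  pop x
```

---

**Proposition 5.3 (Tile Construction).** *A tile is built in $\tilde O(N^2)$ time and $O(N(k+\log^2 n))$ space. Afterwards:*

(a) *there are $m\le288N\ln^2(2N)$ links, at most $\Delta$ at each object;*

(b) *$|W\setminus U|\le N/\gamma$;*

(c) *every pair inside $U$ is stored or witnessed.*

### 5.2 Deletions from a Tile

The stored pairs and the walks never change after the construction. A witnessed pair stays redundant as long as both of its walks are unlikely to meet a damaged object. We bound this probability as follows.

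Let $P_t$ be the matrix that averages the two coordinates of $e_t$ and fixes all others. For a vector $\psi:W\to\mathbb R_{\ge0}$, let $\psi|_{e_t}$ agree with $\psi$ on the endpoints of $e_t$ and be zero elsewhere. Define

$$b_0=\psi,\qquad b_t=P_tb_{t-1}+\psi|_{e_t},\qquad \sigma_\psi(x)=\max_{0\le t\le m}b_t(x).$$

One pass over the links computes $\sigma_\psi$.

**Lemma 5.4 (Bounded Influence).** *For every $\psi\ge0$:*

(a) *for all $x$ and $t$, the expected sum of $\psi$ over the set of objects visited by the walk from $(x,t)$ is at most $\sigma_\psi(x)$;*

(b) *$\sum_x\sigma_\psi(x)\le(\Delta+1)(1+\Delta\ln n)\sum_z\psi(z)$.*

Part (b) holds regardless of the length of the walks. It covers all times $t$ at once, so we need not remember when a pair was witnessed.

Deleting an object $f$ damages $f$ completely, and it damages each object supported by $f$ by the amount $1/k$. Accordingly, let $\psi_f(f)=1$, let $\psi_f(z)=1/k$ if $z$ chose $f$ as a support, and let $\psi_f$ be zero elsewhere. Each guarded object $x$ has a *score* $x.S$, initially zero. Algorithm 2 adds the damage in $q$ equal portions and removes the object with the highest score after each.

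---

**Algorithm 2:** Tile::delete($f$), for $f\in W$

```
 1  U ← U \ {f}
 2  σ ← σ_ψ for ψ = ψ_f, rounded up with total error at most 1
 3  repeat q times, stopping early if U = ∅
 4      foreach x ∈ U do x.S ← x.S + σ(x)/q
 5      remove from U an object with the highest score
```

---

**Theorem 5.5 (Tiles under Deletions).** *Each deletion takes $\tilde O(N)$ time and removes from $U$ at most $q$ objects besides the deleted one. After any set $F$ has been deleted, every pair inside $U$ is stored or is redundant in $W\setminus F$.*

### 5.3 The Hierarchy of Tiles

Unguarded objects and newly inserted objects are treated alike: their pairs are handed to smaller tiles. The recursion must keep the total size of the tiles almost constant from level to level. We achieve this by splitting a problem into $R+1$ problems, each smaller by a factor $R$.

Let $\beta=2+R^2q$, and let $h$ be the largest integer with $4\beta(R+2)R^{h+1}\le n$. Put $s_0=\lceil n/R^{h+1}\rceil$ and $s_j=s_0R^j$. Then $1\le h<R$ and $n\le s_{h+1}\le2n$. Moreover, $s_0$ is polylogarithmic and at least $4\beta(R+2)$.

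*Definition 5.6 (Node).* A *node* of height $j$ holds two sets $(A,B)$, not necessarily disjoint, with $|A|\le s_j$ and $|B|\le s_{j+1}$. It is responsible for the pairs $ab$ with $a\in A$ and $b\in B$.

A node of height $0$ stores the output of Proposition 4.3 on $A\cup B$. A node of height $j\ge1$ partitions $B$ into groups $B_1,\dots,B_R$ of size at most $s_j$. At its creation, it builds a tile on each $A\cup B_i$. Let $U_i$ be the current guarded set of this tile. The node has $R+1$ children of height $j-1$, which hold

$$(A\setminus U_i,\ B_i)\quad\text{for } i=1,\dots,R,\qquad\text{and}\qquad\Big(\bigcup_{i=1}^R(B_i\setminus U_i),\ A\Big).$$

The *root* has no tiles. It partitions $D$ into groups $D_1,\dots,D_R$ of size at most $s_h$ and has the children $(D_i,D)$ of height $h$.

***Updates.*** Each update of $D$ causes one *step* at the root, which propagates downwards. In a step, a node is told the deleted object, if any, and the additions to its two sets. It proceeds as follows:

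1. It removes the deleted object from its sets and calls Algorithm 2 on the tiles containing that object.
2. It performs the additions, placing each new member of $B$ in a group with room. Additions do not change its tiles.
3. It runs one step in every child, passing on the resulting changes to the child's sets.

A node of height $0$ simply recomputes its pairs.

***Refreshing.*** The first set of a child grows over time, so nodes must be replaced before the size bounds fail. Every parent, including the root, whose children have height $j\ge1$ replaces them cyclically, *one at a time*. One replacement lasts $2\tau_j$ steps of the parent, where

$$\tau_j=\left\lfloor\frac{s_{j-1}}{4\beta(R+2)}\right\rfloor\ge1 .$$

The parent first copies the child's two sets. From then on, it records the steps sent to that child. During the first $\tau_j$ steps, it builds a new subtree on the copied sets, doing an equal share of the work in each step. During the last $\tau_j$ steps, it feeds the recorded steps to the new subtree, two at a time. The new subtree is then up to date and is *installed* in place of the old one. Queries use only nodes reached from the root through installed children.

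**Proposition 5.7 (Maintaining Essential Pairs).** *The hierarchy always respects the size bounds of Definition 5.6, and the nodes used by queries store every pair essential in $D$. It is built in $\tilde O(n^2)$ time, uses $O(n(k+\log^2 n)\log^2 n)$ words, and processes each update in $\tilde O(n)$ worst-case time.*

### 5.4 Exact Queries

DYNEX runs the hierarchy for the parameters $k,\lceil k/2\rceil,\lceil k/4\rceil,\dots$, ending with the first value that is at most $\log^2 n$. A query selects the smallest parameter that is at least $MinPts$. It collects the stored pairs, drops those with a deleted endpoint, and applies Theorem 4.2.

**Theorem 5.8 (Dynamic Exact Clustering).** *For every symmetric distance function and every $1\le k\le n$, DYNEX is a deterministic index with the following guarantees:*

(a) *It uses $O(n(k+\log^2 n)\log^2 n)$ words and is built in $\tilde O(n^2)$ time.*

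(b) *Each insertion or deletion takes $\tilde O(n)$ worst-case time.*

(c) *For any $\varepsilon\ge0$ and $MinPts\le k$, it returns an exact clustering in $O(n(MinPts+\log^2 n)\log^2 n)$ time, with no distance evaluations.*

The *core distance* $C(x)$ is the smallest $\varepsilon$ at which $x$ is a core, or $\infty$ if there is none. The *HDBSCAN\* tree* is a minimum spanning tree of $D$ under the weights $\max\{C(x),C(y),d(x,y)\}$ [6].

**Corollary 5.9 (Dynamic Hierarchies).** *Let $k$ be polylogarithmic in $n$. In $\tilde O(n)$ space and $\tilde O(n)$ worst-case update time, we can deterministically maintain the MST, the $k$ nearest neighbors of every object, and an HDBSCAN\* tree for every $MinPts\le k$. Each exact clustering with $MinPts\le k$ can then be reported in $O(n)$ time.*

## 6 LOWER BOUNDS

The space of FINEX does not depend on $MinPts$. We show that this cannot be preserved under updates, even for one fixed parameter setting and a metric distance.

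Consider a deterministic index that learns about $d$ only by evaluating it and reports exact clusterings for $\varepsilon=1$ and $MinPts=k$. Suppose it keeps $S$ bits between operations. Suppose also that every sequence of $t$ operations (updates or queries), starting from the empty dataset, makes at most $tT$ evaluations. All other computation is free. Our instances use only the distances $1$ and $2$ between distinct objects, so they are metrics.

**Theorem 6.1 (Space).** *If $3\le k\le n/4$ and $T\ge n$, then*

$$S\ \ge\ \frac{(k-2)\,n}{4}\,\log\frac{n^2}{500\,k\,T\log n}.$$

**Proposition 6.2 (Time).** *If $1\le k\le n/4$, then $T=\Omega(n)$, regardless of $S$.*

***Discussion.*** DYNEX has $T=\tilde O(n)$, which matches Proposition 6.2. For such $T$ and $k\ge3$, Theorem 6.1 shows that supporting all $MinPts\le k$ requires $\tilde\Omega(nk)$ bits. If $k$ is close to $n$, apply it with $n/\log^c n$ in place of $k$, for a suitable constant $c$.

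For $k=\lceil\log n\rceil$ and $S=O(n\log n)$, that is, $O(n)$ words, the theorem gives $T=\Omega(n^2/\log^2 n)$. In this regime, rebuilding from scratch is nearly the best that a linear-space index can do.

## 7 CONCLUSIONS

Exact density-based clustering can be indexed under insertions and deletions with no assumption on the distance function beyond symmetry. Up to polylogarithmic factors, an update costs as much as comparing one object with the dataset, and the necessary and sufficient space is that of the $k$-nearest-neighbor graph.

***Future Work.*** The logarithmic factors must shrink considerably before DYNEX is practical. We do not know whether the MST can be maintained in $O(n)$ words with $\tilde O(n)$ update time. We also have no lower bound that matches the query time for large $MinPts$.

## A PROOFS

**Theorem 4.2 (Essential Pairs Suffice).**

*Proof.* (a) A redundant pair is the heaviest pair on a cycle, so it is not in the MST. If $xy$ is among the $k$ lightest pairs at $x$, then $x$ violates condition (2) of Definition 4.1, so $xy$ is essential.

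(b) By (a), $x$ is a core if and only if it has at least $MinPts-1$ neighbors in $G$ within distance $\varepsilon$. If $x$ is not a core, $G$ contains all its pairs of distance at most $\varepsilon$. Hence $G$ identifies the cores and all cores near each non-core.

We claim that any two cores $x,y$ with $d(x,y)\le\varepsilon$ are connected in $G$ by a path of cores whose pairs have distance at most $\varepsilon$. We use induction along $\prec$. If $xy$ is essential, it is in $G$. Otherwise, take the path from Definition 4.1. Each object on it has $k$ others within distance $d(x,y)\le\varepsilon$, so it is a core. The induction hypothesis applies to each pair on the path, which proves the claim. One graph search therefore finds the components of Definition 3.1. □

---

**Proposition 4.3 (Static Construction).**

*Proof.* Call a pair *near* if it is among the $k$ lightest pairs at one of its endpoints. Linear-time selection at each object finds all near pairs and gives a constant-time test for nearness. We output the near pairs and a minimum spanning forest of the other pairs, computed by Prim's algorithm.

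The endpoints of an omitted pair $e$ are joined by a forest path of lighter pairs. Every object on this path has a non-near pair lighter than $e$, and hence has at least $k$ pairs lighter than $e$. So $e$ is redundant. □

---

Both entropy arguments use the following elementary lemma. Let $g(a,b)=a\ln(a/b)-a+b$ for $a\ge0$ and $b>0$, with $0\ln0=0$.

**Lemma A.1 (Effects of Averaging).**

(a) *For $a,b\ge0$ and $c=(a+b)/2$,*

$$a\ln a+b\ln b-2c\ln c\ \ge\ (\sqrt a-\sqrt c)^2+(\sqrt b-\sqrt c)^2\ \ge\ \tfrac12(\sqrt a-\sqrt b)^2 .$$

(b) *If $N\ge2$ and $a,b\in[1/(2N),1]$, then $g(a,b)\le9\ln(2N)\,(\sqrt a-\sqrt b)^2$.*

*Proof.* (a) The case $c=0$ is trivial. Otherwise, the left side equals $g(a,c)+g(b,c)$. For $a>0$ and $r=\sqrt{c/a}$, the inequality $\ln r\le r-1$ gives

$$g(a,c)=a(r^2-1-2\ln r)\ge a(r-1)^2=(\sqrt a-\sqrt c)^2 .$$

This bound also holds for $a=0$, and likewise for $b$. The second inequality follows from $v^2+w^2\ge(v-w)^2/2$.

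(b) If $a\le4b$, then $g(a,b)\le(a-b)^2/b\le9(\sqrt a-\sqrt b)^2$. If $a>4b$, then $g(a,b)\le a\ln(2N)$ and $(\sqrt a-\sqrt b)^2\ge a/4$. □

---

**Lemma 5.2 (Scan).**

*Proof.* Assume $N\ge2$. The rows of $M=P_t\cdots P_1$ are the distributions $\mu_z$. We can multiply a vector by $M$ or by $M^\top=P_1\cdots P_t$ with $t$ averaging operations.

We store $H(p_z)$ for each $z$. Initially these values are all equal. After a link is added, one multiplication by $M^\top$ yields the common distribution of its endpoints, and thus their new entropy.

To scan from $x$, compute $p_x$ by one multiplication by $M^\top$. Then multiply the vector $\ln p_x$ by $M$. This yields $\langle\mu_z,\ln p_x\rangle$ for all $z$ simultaneously, and hence all Kullback–Leibler divergences

$$K_z=\sum_w g\big(p_z(w),p_x(w)\big)=-H(p_z)-\tfrac12\langle\mu_z,\ln p_x\rangle-\tfrac12\langle u,\ln p_x\rangle .$$

Fixed-point numbers with $O(\log n)$ bits give each $K_z$ within $1/32$. Indeed, $t\le n^2$, each averaging adds at most one rounding error to the maximum error, and all entries of every $p_z$ lie in $[1/(2N),1]$. We label $z$ close if its estimate is at most $3/32$, and far otherwise.

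(a) If $z$ is close, then $K_z\le1/8$. Pinsker's inequality bounds the total variation distance between $p_z$ and $p_x$ by $\sqrt{K_z/2}\le1/4$. The total variation distance between $\mu_z$ and $\mu_x$ is twice as large, so it is at most $1/2$. Hence they overlap.

(b) If $z$ is far, then $K_z\ge1/16$. Apply Lemma A.1 to each coordinate. Averaging increases $\Phi$ by at least

$$\frac12\sum_w\Big(\sqrt{p_z(w)}-\sqrt{p_x(w)}\Big)^2\ \ge\ \frac{K_z}{18\ln(2N)}\ \ge\ \frac1{288\ln(2N)}.\qquad\square$$

---

**Proposition 5.3 (Tile Construction).**

*Proof.* Floors only rise and $U$ only shrinks, so a pair that is not open never becomes open. A witnessed pair stays witnessed by definition.

Let $z_1,\dots,z_r$ be the stack from bottom to top, and let $f_i=z_iz_{i+1}$. The objects on the stack are distinct members of $U$ with finite floors. We maintain two invariants:

- (I1) We have $f_1\succ\dots\succ f_{r-1}$. Each $f_i$ is open and was labeled far when its endpoints had their current distributions.
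- (I2) For $i<r$, every open pair at $z_i$ that is lighter than $f_i$ is witnessed.

An object's floor, distribution and membership in $U$ change only when it is popped. Together with line 7, this gives (I1).

For (I2), consider an iteration with top object $x=z_r$. Let $e$ be the pair chosen in line 9 if $Z\ne\emptyset$, and let $e=bound$ otherwise. We claim:

$$\text{every open pair } xw\prec e \text{ is witnessed.}\tag{1}$$

If $w$ is not on the stack, then $w$ is close by the choice of $e$, so $x$ and $w$ overlap now. If $w=z_i$, then $xw\prec e\preceq f_{r-1}\preceq f_i$, and (I2) applies. This proves (1). Hence a push preserves (I2), and pops preserve it trivially.

(a) By (I1) and Lemma 5.2, each link increases $\Phi$ by at least $1/(288\ln(2N))$. Since $0\le\Phi\le N\ln N$, the bound on $m$ follows. Line 12 enforces the degree bound.

(b) At most $2kN$ supports are chosen, so at most $N/(2\gamma)$ objects become full. At most $2m/\Delta\le N/(2\gamma)$ objects receive $\Delta$ links.

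(c) Let $x,y$ belong to the final set $U$. Neither was ever full. If $xy$ is not open when Algorithm 1 starts, say $xy\preceq x.L$, then $x$ chose $y$ as a support and $xy$ is stored.

Otherwise, $xy$ ceases to be open when a floor is raised, because all floors in $U$ end at $\infty$. In line 14, all open pairs at the popped object are witnessed by (1). In line 11, the new floors close the link itself and the lighter open pairs at its endpoints. The latter are witnessed by (1) for the top object and by (I2) for the object below it.

Finally, choosing supports takes $O(N^2)$ time by linear-time selection. Algorithm 1 performs at most $2m+N$ pops and equally many pushes. It therefore has $O(N+m)$ iterations, each taking $\tilde O(N+m)$ time, for a total of $\tilde O(N^2)$. The space is $O(kN+m)$. □

---

**Lemma 5.4 (Bounded Influence).**

*Proof.* (a) We show by induction on $t$ that the expectation is at most $b_t(x)$. This is clear for $t=0$, and nothing changes if $x\notin e_t$. If $e_t=xy$, the walk visits $x$ and continues from $(x,t-1)$ or $(y,t-1)$ with equal probability. The expectation is then at most

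$$\psi(x)+\tfrac12\big(b_{t-1}(x)+b_{t-1}(y)\big)=b_t(x).$$

(b) Call $(z,s)$ a *source* if $s=0$ or $z\in e_s$. Each object occurs in at most $\Delta+1$ sources. For $t\ge s$, let $\pi_t^{z,s}=P_t\cdots P_{s+1}\mathbf 1_z$, where $\mathbf 1_z$ is the unit vector at $z$. Unrolling the recurrence gives

$$b_t=\sum_{\text{sources }(z,s),\ s\le t}\psi(z)\,\pi_t^{z,s}.$$

It thus suffices to prove, for one source and $\pi_t=\pi_t^{z,s}$, that

$$\sum_x\max_{t\ge s}\pi_t(x)\le1+\Delta\ln n.\tag{2}$$

Each $\pi_t$ is a probability distribution on $W$. Put $\delta_t(x)=\sqrt{\pi_t(x)}-\sqrt{\pi_{t-1}(x)}$ for $t>s$. Lemma A.1(a) gives $H(\pi_t)-H(\pi_{t-1})\ge\sum_x\delta_t(x)^2$. Summing over $t$ yields

$$\sum_{t>s}\sum_x\delta_t(x)^2\le\ln n .$$

For $x\ne z$, we have $\pi_s(x)=0$, and $\delta_t(x)\ne0$ for at most $\Delta$ values of $t$. By Cauchy–Schwarz,

$$\max_{t\ge s}\pi_t(x)\le\Big(\sum_{t>s}|\delta_t(x)|\Big)^2\le\Delta\sum_{t>s}\delta_t(x)^2 .$$

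We sum over $x\ne z$ and add at most $1$ for $z$ itself. This proves (2). □

---

**Theorem 5.5 (Tiles under Deletions).**

*Proof.* **Cost.** We compute $\sigma$ in one pass over the links, with $O(\log n)$-bit numbers and all operations rounded upwards. The vector $\psi_f$ is read from the list of objects that chose $f$. Scores are stored multiplied by $q$, so line 4 is exact. The time is $O(m+qN)=\tilde O(N)$, and line 5 removes at most $q$ objects.

**Scores stay small.** At most $4\gamma k$ objects chose $f$, so $\sum_z\psi_f(z)\le1+4\gamma$. By Lemma 5.4(b), $\sum_x\sigma(x)\le\Lambda$. Hence one execution of line 4 adds amounts $a_x\ge0$ whose sum is at most $\eta=\Lambda/q\le1/(5\ln n)$.

Consider $\Psi=\sum_{x\in U}\exp(x.S/\eta)$, which is initially at most $n$. In terms of the new scores, line 4 increases $\Psi$ by

$$\sum_{x\in U}e^{x.S/\eta}\big(1-e^{-a_x/\eta}\big)\ \le\ \sum_{x\in U}e^{x.S/\eta}\,\frac{a_x}{\eta}\ \le\ \max_{x\in U}e^{x.S/\eta}.$$

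Line 5 removes exactly this maximum term. Thus $\Psi\le n$ after every deletion, and every $x\in U$ has $x.S\le\eta\ln n\le1/5$.

**Walks survive.** Call $z$ *broken* if $z\in F$ or at least $k$ of its supports are in $F$. A broken object has $\sum_{f\in F}\psi_f(z)\ge1$. By Lemma 5.4(a) and Markov's inequality, for every $x\in U$ and every $t$,

$$\Pr[\text{the walk from }(x,t)\text{ visits a broken object}]\ \le\ \sum_{f\in F}\sigma_{\psi_f}(x)\ \le\ x.S\ \le\ \tfrac15 .$$

Let $xy$ be a pair inside $U$ that is not stored. By Proposition 5.3(c), it was open and its endpoints overlapped at some moment, say with $t$ links. Let $\nu_x(w)\le\mu_x^t(w)$ be the probability that the walk from $(x,t)$ ends at $w$ without visiting a broken object. Define $\nu_y$ likewise. Then

$$\sum_w\min\{\nu_x(w),\nu_y(w)\}\ \ge\ \tfrac12-\tfrac15-\tfrac15\ >\ 0 .$$

So two such walks end at the same object. Their union contains a path from $x$ to $y$ without broken objects.

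**The path is light.** Let $L_s(w)$ be the heaviest among the support pairs chosen by $w$ and the links at $w$ in $e_1,\dots,e_s$. Since $e_s$ was open when it was selected, both its endpoints satisfy $L_{s-1}(w)\prec e_s=L_s(w)$. Since $xy$ was open with $t$ links, $L_t(x),L_t(y)\prec xy$.

Downward induction on $s$ now gives $L_s(X_s)\prec xy$ along both walks. Hence every traversed link, and every support pair chosen by a visited object, is lighter than $xy$. Each visited object was an endpoint of an open pair, so it once had a finite floor and chose $2k$ supports. As it is not broken, more than $k$ of them lie in $W\setminus F$. The path therefore satisfies Definition 4.1 in $W\setminus F$. □

---

**Proposition 5.7 (Maintaining Essential Pairs).**

*Proof.* **Size bounds.** Guarded sets only shrink, so the sets held by a node lose no object other than the deleted one.

Suppose a node receives $a$ additions to its two sets in one step. By Theorem 5.5, each of its first $R$ children receives at most $a+q$ additions, and its last child receives at most $a+Rq$. A child of the root receives at most two. Thus every node receives at most $2+hRq\le\beta$ additions per step. The count grows only additively with depth, because additions never remove an object from a guarded set.

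Consider a node of height $j\ge1$ that respects its own size bounds. The second set of each child has size at most $s_j$, as required. Each tile has at most $2s_j$ objects. By Proposition 5.3(b), the first set of each child initially has size at most

$$R\cdot 2s_j/\gamma=s_{j-1}/2 .$$

The node processes at most $2\tau_j$ steps before its parent installs it, and at most $2(R+1)\tau_j$ further steps before it is replaced. During these steps, the first set of a child gains at most $2(R+2)\tau_j\beta\le s_{j-1}/2$ objects. Its size therefore stays at most $s_{j-1}$. Replacing a child does not change the sets it holds. The size bounds follow by induction from the root.

**Correctness.** We show by induction on the height that an up-to-date node $(A,B)$ and its installed descendants store every pair $ab$, with $a\in A$ and $b\in B$, that is essential in $D$. Such a pair is essential in every subset of $D$ containing it. This settles height $0$.

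For larger heights, let $b\in B_i$. If $a\notin U_i$, the $i$-th child is responsible for the pair. If $b\notin U_i$, the last child is responsible for it. Otherwise both objects are guarded. The undeleted objects of tile $i$ form a subset of $D$, so the tile stores $ab$ by Theorem 5.5. Finally, the children of the root cover all pairs of $D$.

**Construction time.** Let $C_j$ be the time to build a subtree of height $j$. Then $C_0=\tilde O(1)$ and $C_j\le(R+1)C_{j-1}+\tilde O(s_j^2)$. Since $(R+1)/R^2\le3/4$, we obtain $C_j=\tilde O(s_j^2)$. The total is $\tilde O(n^2)$.

**Update time.** Let $T_j$ bound the time for one step at height $j$, including all work in the subtree. We treat the root as having height $h+1$. We have $T_0=\tilde O(1)$.

For $j\ge1$, updating the tiles and sets, copying a child's sets and recording a step take $\tilde O(s_j)$ time. For $j\ge2$, the share of background construction is $O(C_{j-1}/\tau_{j-1})=\tilde O(s_j)$. The node runs at most $R+1$ steps in installed children and two in the replacement. Thus

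$$T_j\le(R+3)\,T_{j-1}+\tilde O(s_j).$$

Since $s_j=Rs_{j-1}$ and $(1+3/R)^{h+1}\le e^3$, we get $T_{h+1}=\tilde O(s_{h+1})=\tilde O(n)$.

**Space.** Each parent reserves at most $R+2$ memory regions for its children and one replacement. A replaced subtree is simply overwritten later. Let $K=k+\log^2 n$. The tiles, sets, recorded steps and workspace of a node of height $j\le h$ take $O(s_{j+1}K)$ words. The space $S_j$ of its subtree satisfies

$$S_0=O(s_1K),\qquad S_j\le(R+2)\,S_{j-1}+O(s_{j+1}K).$$

Since $(1+2/R)^h\le e^2$, we get $S_h=O(hnK)$. The root needs $R+1$ such regions, for a total of $O(nK\log^2 n)$ words.

**Deleted objects.** A node in a background subtree lags behind the current update by at most $\sum_{j=1}^h2\tau_j\le s_{h-1}$ steps. A node with tiles processes at most $s_{h-1}$ steps in its life. Hence no node refers to an object deleted more than $2s_{h-1}\le n$ updates ago, as the model requires. □

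---

**Theorem 5.8 (Dynamic Exact Clustering).**

*Proof.* There are $O(\log n)$ hierarchies. Their parameters decrease geometrically, and all but the last exceed $\log^2 n$. Summing the bounds of Proposition 5.7 gives (a) and (b).

The parameter selected by a query is at least $MinPts$ and is $O(MinPts+\log^2 n)$. Collecting the stored pairs and removing duplicates by radix sort takes time linear in the space of that hierarchy. Theorem 4.2(b) gives (c). □

---

**Corollary 5.9 (Dynamic Hierarchies).**

*Proof.* After each update, collect the set $G$ of $\tilde O(n)$ pairs from the hierarchy with parameter $k$. Theorem 4.2(a) yields the MST, the nearest neighbors and all core distances.

Fix $MinPts\le k$ and weight each pair $xy$ by $\max\{C(x),C(y),d(x,y)\}$. By the claim in the proof of Theorem 4.2(b), $G$ and the complete graph have the same components at every weight threshold. So a minimum spanning tree of $G$ is an HDBSCAN\* tree. For each $x$, we also store a neighbor $y$ in $G$ that minimizes $\max\{C(y),d(x,y)\}$, together with this minimum. For all values of $MinPts$ together, this takes $\tilde O(n)$ time.

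Given $\varepsilon$, the tree edges of weight at most $\varepsilon$ give the components of cores. A non-core has all its $\varepsilon$-neighbors in $G$. It therefore joins the cluster of its stored neighbor if the stored minimum is at most $\varepsilon$, and it is noise otherwise. This takes $O(n)$ time. □

---

**Theorem 6.1 (Space).**

*Proof.* **Instances.** Let $\kappa=k-2$, $\ell=\lfloor(n-1)/(2\kappa)\rfloor$ and $a=\kappa\ell$. Then $\ell\ge2$, $a\ge n/4$ and $2a+1\le n$. Take a set $Y$ of $a$ *clients* and $\kappa$ groups $X_1,\dots,X_\kappa$ of *hubs*. The hubs in each group are numbered $0,\dots,\ell-1$.

An instance consists of maps $f_i:Y\to X_i$, for $i=1,\dots,\kappa$, under which every hub has exactly $\kappa$ preimages. We set $d(y,f_i(y))=1$, and all other distances between distinct objects are $2$. Since $a!\ge(a/e)^a$ and $\kappa!\le\kappa^\kappa$, the number of instances is

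$$\big(a!/(\kappa!)^\ell\big)^\kappa\ \ge\ (\ell/e)^{\kappa a}.$$

Every object has $|N_1|=k-1$, so there are no cores.

**Experiments.** For a group $i$ and a bit position $j$, define a *selector* object. It has distance $1$ to the hubs of $X_i$ whose number has bit $j$ set, and distance $2$ to all other objects. An *experiment* inserts a selector, queries the clustering, and deletes the selector.

During the experiment, the selected hubs are the only cores among the hubs and clients. Hence a client $y$ is in a cluster if and only if bit $j$ of $f_i(y)$ is set. The outcomes of all $\kappa\lceil\log\ell\rceil\le\kappa\log n$ experiments determine the instance.

**Removing amortization.** Insert the clients and hubs. Then, as long as some experiment would make more than $4T$ evaluations from the current state, perform it. After $r$ such experiments, more than $4rT$ evaluations have been made, whereas at most $(2a+3r)T$ are allowed. So the process ends, in a state from which every experiment makes at most $4T$ evaluations.

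**Encoding.** Run all experiments in a fixed order, each starting from that state. Whenever a client–hub distance is evaluated for the first time in these runs, record whether it equals $1$. Pad the record with zeros to length $Q=\lfloor4T\kappa\log n\rfloor\ge\kappa a$. It contains at most $\kappa a$ ones, so there are at most $(eQ/(\kappa a))^{\kappa a}$ possible records.

All other distances are independent of the instance. The state and the record thus allow us to simulate every experiment and recover the instance. Therefore

$$2^S\Big(\frac{eQ}{\kappa a}\Big)^{\kappa a}\ge\Big(\frac{\ell}{e}\Big)^{\kappa a},\qquad\text{which gives}\qquad S\ge\kappa a\log\frac{a^2}{4e^2\kappa\,T\log n}.$$

The theorem is trivial if its logarithm is negative. Otherwise it follows from $a\ge n/4$, $\kappa\le k$ and $64e^2<500$. □

---

**Proposition 6.2 (Time).**

*Proof.* Form as many groups of exactly $\max\{1,k-1\}$ objects as fit into $n$. Use distance $1$ inside groups and $2$ between groups. Insert all objects and query once. If $k=1$, every object is its own cluster. If $k\ge2$, every object is noise.

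There are $\Omega(n^2)$ pairs between groups. Lowering any one of their distances to $1$ changes the answer: it merges two clusters if $k=1$ and creates two cores if $k\ge2$. The index must therefore evaluate all these pairs within at most $n+1$ operations. □
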